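# Minimax rates and confidence intervals for adjusted survival curves in Cox proportional hazards model with measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the survival probability that a population would have after a shift of its covariates, or under a common treatment, in the Cox model with additive measurement errors. The error law is known and censoring is independent. The covariate law is unknown, with a bounded third moment, nondegenerate covariance and possibly unbounded support. For a class of errors that includes the normal, Student, Cauchy, Laplace and shifted Poisson laws, the minimax rate is $n^{-\gamma/2+o(1)}$. Here $\gamma$ is a hitting probability for planar Brownian motion winding around a segment. Under normal errors the rate is $n^{-1/2}$ before a critical time. After that time it is a slower power of $n$, whose exponent does not depend on the error variance. One confidence band, valid for every sample size, attains the optimal exponent at each point.

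## 1 Introduction

The model of Cox (1972) [5] expresses covariate effects by hazard ratios. Decisions usually rest on absolute risks instead, such as the proportion of a population that would survive if nobody were treated, or if an exposure were raised by a given amount. Such a proportion is the conditional survival function, evaluated at modified covariates and averaged over the population. It is called an adjusted survival probability; see Makuch (1982) [7].

When covariates are measured with error, much is known about the regression parameter $\beta$ and the baseline hazard $\lambda$. Kong and Gu (1999) [6] and Augustin (2004) [1] study corrected scores and likelihoods. For a parametric baseline, Martin-Magniette and Taupin (2009) [8] use weight functions to reach the rate $n^{-1/2}$ without exponential moments of the error. Chernova and Kukush (2018) [4] give confidence sets for $\beta$ and for integrals of $\lambda$, and name heavy-tailed errors as the next problem.

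The construction in [4] requires averages of the conditional survival function over the unobserved covariate. They are estimated by unbiased series, following Stefanski (1989) [12]. Adjusted survival probabilities are averages of the same kind. However, the series is not integrable when both the covariate and the error are normal (Proposition 1). To our knowledge, the best possible accuracy for adjusted survival probabilities has not been determined.

This paper finds its exponent, for a known error law, independent censoring, and a covariate law restricted only by moment conditions. Two numbers govern the answer.

* The first is $\rho=R\Lambda(t)/\Lambda(\tau)$. Here $\Lambda$ is the cumulative baseline hazard, $\tau$ is the end of follow-up, and $R$ is the largest hazard ratio produced by the intervention.
* The second is the rate $\kappa$ of exponential decay of the characteristic function of $\beta^\top U$, where $U$ is the error. It is infinite for normal errors and finite for Student errors.

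Under the conditions of Section 2, the minimax rate is $n^{-1/2}$ if $\rho<1$ or $\kappa<\pi/2$. If $\rho>1$ and $\kappa>\pi/2$, it is $n^{-\gamma(\rho,\kappa)/2+o(1)}$ with $0<\gamma<1$. This loss occurs although $\beta$ and $\Lambda(t)$ can be estimated at the rate $n^{-1/2}$, and knowing them does not remove it.

The closest earlier results concern the two halves of the data separately. With the surrogates alone, one estimates a linear functional in a convolution model, as in Butucea and Comte (2009) [3]. Spectral cut-off then leads to $\pi/(2\kappa)$ in place of $\gamma$, hence to no power of $n$ for normal errors. With the lifetimes alone and known $\Lambda$, one extrapolates a completely monotone function. Brown and Grabovsky (2024) [2] show that the exponent of this deterministic problem is $\frac2\pi\arcsin\frac1\rho$. Our exponent is strictly larger than both. The reason is that the joint law of lifetime and surrogate permits analytic continuation on the universal cover of the plane slit along a segment.

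Reducing a minimax problem to a modulus of continuity goes back to Donoho and Liu (1991) [14]. Complex analysis is used to evaluate such moduli in other mixture problems by Polyanskiy and Wu (2019) [10].

Section 2 introduces the model and states the main theorem. Section 3 proves the continuation inequality. Sections 4 and 5 give the upper and lower bounds, and Section 6 concludes.

We write $\mathsf E$ for expectation, $\mathsf D_x$ for the unit mass at $x$, and $\|\mu\|$ for the total variation of a measure. The relation $a\lesssim b$ means $a\le\mathrm{const}\cdot b$, with a constant independent of $n$ and of the variables in which uniformity is asserted.

## 2 The model and estimator

Given a covariate $X\in\mathbb R^m$, the lifetime $T$ has survival function
$$
G_T(t|X)=\exp\big(-\Lambda(t)e^{\beta^\top X}\big),\qquad \Lambda(t)=\int_0^t\lambda(s)\,ds,\quad 0\le t\le\tau .
$$
The data are $n$ independent copies of
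$$
Y=\min\{T,C\},\qquad \Delta=I_{\{T\le C\}},\qquad W=X+U .
$$
The censor $C$ takes values in $[0,\tau]$, and $(T,X)$, $C$, $U$ are independent. The law of $U$ is known and has characteristic function $\varphi_U$.

The first $m_0$ coordinates of $X$, where $0\le m_0<m$, form a vector $Z$. It takes values in a given finite set $\mathcal Z$ and is observed without error. A treatment indicator is an example. Other coordinates may be free of error too.

An *intervention* is a map $\delta:\mathcal Z\to\mathbb R^m$; for $m_0=0$ it is a single vector. The *adjusted survival probability* is
$$
S_\delta(t)=\mathsf E\,G_T\big(t\,|\,X+\delta(Z)\big).
$$
A constant $\delta$ shifts the exposures. The choice $\delta(z)=(z_*-z,0)$ assigns the treatment $z_*$ to everybody.

The parameter is $\xi=(\lambda,\beta,P_X,P_C)$, and $P_\xi$ is the law of $(Y,\Delta,W)$. Conditions (i) and (ii) define the parameter set $\Xi$.

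**(i)** $\lambda$ is any nonnegative function in $C[0,\tau]$, $\beta$ lies in a compact set $\Theta_\beta$, and $P_C$ is any law on $[0,\tau]$.

**(ii)** $P_X$ lies in the class $\mathcal X$ of laws on $\mathcal Z\times\mathbb R^{m-m_0}$ with $\mathsf E\|X\|^3\le K$ and $\mathsf{Cov}\,X\ge K^{-1}I_m$. Here $K$ is fixed, and some law satisfies both inequalities strictly.

**(iii)** $\mathsf E\|U\|^{p_0}<\infty$ for some $p_0\in(0,1]$, and $|\varphi_U(\omega)|\ge\exp(-K_U(1+\|\omega\|^2))$ for some $K_U$ and all $\omega$.

Rates are computed at fixed true values $\lambda_0,\beta_0,P_{C,0}$, for a fixed intervention $\delta$ and time $t$. Let $\Xi_0$ consist of the parameters with these true values and arbitrary $P_X\in\mathcal X$.

**(iv)** $\lambda_0>0$ on $[0,\tau]$, and the last $m-m_0$ coordinates of $\beta_0$ are not all zero. The right endpoint of $P_{C,0}$ is $\tau$. Also $0<t\le\tau$ and $P_{C,0}([t,\tau])>0$.

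The last two conditions involve one number $\kappa\in[0,\infty]$.

**(v)** If $\kappa<\infty$, then $|\varphi_U(s\beta_0)|\gtrsim e^{-\kappa'|s|}$ on $\mathbb R$ for every $\kappa'>\kappa$.

**(vi)** If $\kappa>\pi/2$, there is a vector $v$ with $\beta_0^\top v=1$ such that, for real $x$, the law of $U+xv$ has a density $\ell_x$ with respect to the law $P_U$ of $U$. The map $x\mapsto\ell_x$ extends to an analytic $L_2(P_U)$-valued function on $|\operatorname{Im}x|<\kappa$. On each smaller closed strip, $\|\ell_x\|\lesssim e^{K_1|x|^2}$ for some $K_1$.

Put
$$
\rho=\frac{\Lambda_0(t)}{\Lambda_0(\tau)}\,\max_{z\in\mathcal Z}e^{\beta_0^\top\delta(z)} .
$$

We first explain why unbiased series cannot be used.

**Proposition 1.** *Let $m=1$, let $X$ and $U$ be nondegenerate normal variables, and let $\beta\ne0$, $u>0$, $j\in\{0,1\}$. No function $B$ with $\mathsf E|B(W)|<\infty$ satisfies $\mathsf E[B(W)|X]=\exp(j\beta X-ue^{\beta X})$.*

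*Proof.* Let $f_U,f_W$ be the densities of $U,W$. Since $\mathsf{Var}\,W>\mathsf{Var}\,U$, we have $|f_U(w-x)|\lesssim e^{\mathrm{const}\,|x|^2}f_W(w)$ for complex $x$. Hence $\int B(w)f_U(w-x)\,dw$ is an entire function of order at most 2. It would have to equal $\exp(j\beta x-ue^{\beta x})$, which grows doubly exponentially on the line $\operatorname{Im}x=\pi/\beta$. ∎

In this case, therefore, the sample means of the series $B(W,t)$ of [4] do not converge almost surely. The quantity needed there can be obtained otherwise, from $\mathsf E[e^{\beta W}I_{\{Y\ge t\}}]$ and the censoring law. For $S_\delta(t)$ we use minimum distance.

For two laws of $(Y,\Delta,W)$ put
$$
d(P,P')=\sup_{\omega,z,j,s}\frac{1}{1+\|\omega\|}\left|\int e^{i\omega^\top W}I_{\{Z=z,\ \Delta=j,\ Y\ge s\}}\,d(P-P')\right| .
$$
Let $\hat P_n$ be the empirical law.

**Lemma 1.** *Under (i)–(iii), there is a constant $K_0$ such that $\mathsf E_\xi\, d(\hat P_n,P_\xi)\le K_0/\sqrt n$ for all $n$ and all $\xi\in\Xi$.*

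*Proof.* Consider the real and imaginary parts of the normalized integrands. They are bounded by 1, and those with $\|\omega\|>1/\varepsilon$ lie between $-\varepsilon$ and $\varepsilon$. Moving $\omega$ by at most $r$ changes an integrand by at most $\min\{2,r(1+\|W\|)\}$. The $L_2$ norm of this bound is $\lesssim r^{p_0/2}$, uniformly on $\Xi$. The indicators are covered by $O(\varepsilon^{-2})$ brackets of size $\varepsilon$.

Thus the $L_2$ bracketing numbers $N_{[\,]}(\varepsilon)$ are bounded by a fixed power of $2/\varepsilon$. By [13, Corollary 19.35], the expected supremum of the empirical process is at most a constant times $\int_0^1\sqrt{\log N_{[\,]}(\varepsilon)}\,d\varepsilon$. ∎

**Definition 1.** Let $\hat\xi_n$ minimize $d(\hat P_n,P_\xi)$ over $\Xi$ to within $1/n$, and put $\hat S_\delta(t)=S_\delta(t;\hat\xi_n)$. For $0<\alpha<1/2$, let $I_n(t,\delta)$ be the smallest closed interval containing
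$$
\Big\{S_\delta(t;\xi):\ \xi\in\Xi,\ \ d(\hat P_n,P_\xi)\le \frac{K_0}{\alpha\sqrt n}\Big\}.
$$

The criterion is jointly Borel in the data and $\xi$, so these objects can be taken universally measurable. They do not use $\rho$ or $\kappa$.

**Definition 2.** Put $\gamma(\rho,\kappa)=1$ if $\rho\le1$ or $\kappa\le\pi/2$. Otherwise, start a planar Brownian motion $\mathsf B$ at the point $\rho$, and follow $\arg\mathsf B$ and $\arg(\mathsf B-1)$ continuously from the value $0$. Then $\gamma(\rho,\kappa)$ is the probability that one of the following happens before $\arg \mathsf B$ reaches $-\pi/2$:

* $\mathsf B$ hits the segment $[0,1]$;
* one of the two arguments reaches $\kappa-\pi/2$.

**Theorem 1.** *Write $\gamma=\gamma(\rho,\kappa)$.*

*(a) Under (i)–(iii), for every $n$ and every $\xi\in\Xi$,*
$$
\mathsf P_\xi\big(S_\delta(t)\in I_n(t,\delta)\ \text{for all } t \text{ and }\delta\big)\ge1-\alpha .
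$$

*(b) Under (i)–(v),*
$$
\sup_{\xi\in\Xi_0}\mathsf E_\xi\Big[\,|\hat S_\delta(t)-S_\delta(t)|+|I_n(t,\delta)|\,\Big]\le n^{-\gamma/2+o(1)} .
$$
*If $\rho<1$ or $\kappa<\pi/2$, the left-hand side is $O(n^{-1/2})$.*

*(c) Assume (i), (ii), (iv) and (vi). Let $\tilde S_n$ be any estimators, and let $\tilde I_n$ be any intervals that cover $S_\delta(t)$ with probability at least $1-\alpha$ on $\Xi_0$. They may depend on $\lambda_0,\beta_0,P_{C,0}$. Then each of*
$$
\sup_{\xi\in\Xi_0}\mathsf E_\xi|\tilde S_n-S_\delta(t)|,\qquad \sup_{\xi\in\Xi_0}\mathsf E_\xi|\tilde I_n|
$$
*is at least $n^{-\gamma/2-o(1)}$, and is also $\gtrsim n^{-1/2}$.*

The proof occupies Sections 3–5. We now check the conditions on the error.

**Theorem 2.** *Conditions (iii), (v) and (vi) hold in each of the following cases.*

*(a) $U\sim N(0,\Sigma)$ with $\beta_0^\top\Sigma\beta_0>0$, and $\kappa=\infty$. The matrix $\Sigma$ may be singular.*

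*(b) $U$ has independent components $\sigma_jV_j$, where $\sigma_j\ge0$ and $V_j$ is a Student variable with $\nu_j>0$ degrees of freedom, and $\kappa=\sum_j|\beta_{0j}|\sigma_j\sqrt{\nu_j}$.*

*(c) $U$ has independent components that are Laplace, shifted Poisson or zero, and $\kappa=0$.*

*Proof.* (a) Condition (iii) is clear. Put $\sigma^2=\beta_0^\top\Sigma\beta_0$ and $v=\Sigma\beta_0/\sigma^2$. Then
$$
\ell_x(u)=\exp\big((x\beta_0^\top u-x^2/2)/\sigma^2\big),\qquad \|\ell_x\|^2=e^{|x|^2/\sigma^2}.
$$

(b) The Student characteristic function is a constant times $|s|^{\nu/2}K_{\nu/2}(\sqrt\nu|s|)$, where $K_{\nu/2}$ is the modified Bessel function. It is positive, and its logarithm is $-\sqrt\nu|s|+O(\log|s|)$ at infinity. This gives (v) and, with small $p_0$, (iii).

For (vi), put $b_j=\sigma_j\sqrt{\nu_j}$ and $v_j=b_j\operatorname{sgn}(\beta_{0j})/\kappa$. Then
$$
\ell_x(u)=\prod_{j:\,b_j>0}\left(\frac{b_j^2+u_j^2}{b_j^2+(u_j-xv_j)^2}\right)^{(\nu_j+1)/2}.
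$$
For $|\operatorname{Im}x|\le\kappa'<\kappa$, the real part of the $j$th denominator is at least $b_j^2(1-\kappa'^2/\kappa^2)+(u_j-v_j\operatorname{Re}x)^2$. So $\ell_x(u)$ is analytic in $x$ and bounded by a polynomial in $|x|$, uniformly in $u$.

(c) All moments are finite, and $1/|\varphi_U|$ grows at most polynomially. ∎

**Corollary 1.** *Assume (i), (ii), (iv) and the normal errors of Theorem 2(a). Let $Z\in\{0,1\}$ be a treatment with coefficient $\beta_{01}\neq0$, and let $\delta$ assign everybody to the arm with the higher hazard. The minimax rate for $S_\delta(t)$ is $n^{-1/2}$ if*
$$
\Lambda_0(t)<e^{-|\beta_{01}|}\Lambda_0(\tau).
$$
*Under the reverse strict inequality it is $n^{-\gamma(\rho,\infty)/2+o(1)}$, where $0<\gamma(\rho,\infty)<1$.*

This follows from Theorems 1 and 2 and from Lemma 2 below. For $\rho=2$, that lemma gives $0.23<\gamma/2<0.34$. For a single covariate with Cauchy error of scale $\sigma$, the second threshold is at $|\beta_0|\sigma=\pi/2$.

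## 3 Continuation of the Laplace transform

Let $\mathbb H=\{\operatorname{Re}w>0\}$. The function
$$
\zeta(w)=\cosh^2(w/2)
$$
is the universal covering map from $\mathbb H$ onto $\mathbb C\setminus[0,1]$. It sends the imaginary axis to $[0,1]$, and both $|\zeta|$ and $|\zeta-1|$ are at most $e^{\operatorname{Re}w}$. For $\rho>1$ put $w_\rho=2\operatorname{arcosh}\sqrt\rho$, so that $\zeta(w_\rho)=\rho$.

For $u\in[0,1]$, let $A_u(w)$ be the continuous branch of $\arg(\zeta(w)-u)$ that vanishes for real $w$. The following facts are elementary.

* $A_u(w)=\operatorname{Im}w$ when $\operatorname{Im}w\in\pi\mathbb Z$, and $A_u(w+2\pi i)=A_u(w)+2\pi$.
* $A_u$ is monotone in $u$, because $\partial_uA_u=\operatorname{Im}\zeta/|\zeta-u|^2$.
* $A_0$ and $A_1$ increase with $\operatorname{Im}w$. Their derivatives in that direction are $\operatorname{Re}\tanh(w/2)$ and $\operatorname{Re}\coth(w/2)$.

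Put $A^*=\max\{A_0,A_1\}$ and
$$
D_\theta=\{w\in\mathbb H:\ A_0(w)>-\pi/2,\ A^*(w)<\theta\},\qquad 0<\theta\le\infty .
$$
Suppose $j\pi<\theta<(j+1)\pi$. Put $c=1$ for even $j$ and $c=0$ for odd $j$. Then $D_\theta$ is the simply connected region between two graphs over the positive axis. Its boundary has three parts:

* the lower curve $\mathcal L$, which starts at $-i\pi$ and is mapped by $\zeta$ onto the negative imaginary half-axis;
* the segment $[-i\pi,ij\pi]$;
* the upper curve $\mathcal U=\{A_c=\theta\}$, which starts at $ij\pi$ and is mapped onto the ray $c+e^{i\theta}(0,\infty)$.

Let $h_\theta$ be the harmonic measure of $\partial D_\theta\setminus\mathcal L$ in $D_\theta$. Harmonic measure is the exit law of Brownian motion, and Brownian paths are conformally invariant [9]. Hence
$$
\gamma(\rho,\kappa)=h_{\kappa-\pi/2}(w_\rho).
$$

We use two standard results [11, Chapter 4]. First, all boundary points of $D_\theta$ are regular. Second, the two-constants theorem: if $\Phi$ is analytic with $|\Phi|\le M_1$ in a domain, and $\limsup|\Phi|\le M_0\le M_1$ on a boundary set of harmonic measure $h$ at $w$, then $|\Phi(w)|\le M_0^hM_1^{1-h}$.

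**Lemma 2.** *The function $\gamma$ is nonincreasing and continuous in each of $\rho\in(0,\infty)$ and $\kappa\in[0,\infty]$. For $\rho>1$ and $\kappa>\pi/2$,*
$$
\max\Big\{\frac{\pi}{2\kappa},\ \frac2\pi\arcsin\frac1\rho\Big\}<\gamma(\rho,\kappa)<1,\tag{1}
$$
$$
\frac2\pi\arctan\frac{\pi}{2w_\rho}\le\gamma(\rho,\infty)\le\frac2\pi\arctan\frac{\pi}{w_\rho}.\tag{2}
$$

*Proof.* The domain $D_\infty$ lies between the quadrants $\mathbb H\cap\{\operatorname{Im}w>-\pi/2\}$ and $\mathbb H\cap\{\operatorname{Im}w>-\pi\}$. The harmonic measures of their vertical sides give (2).

Both $\mathcal L$ and its complement in the boundary have positive harmonic measure, so $0<\gamma<1$. For finite $\kappa$, the bounded harmonic function $(A_0+\pi/2)/\kappa$ vanishes on $\mathcal L$. It is at most 1 on the rest of the boundary and less than 1 on an arc. Hence $\gamma>\pi/(2\kappa)$.

Next, $\frac2\pi\arcsin\frac1\rho$ is the probability that $\mathsf B$ hits $[0,1]$ before the imaginary axis, as the harmonic function $\frac2\pi\operatorname{Re}\arcsin(1/\zeta)$ shows. That event is contained in the event of Definition 2. Paths that first reach the positive imaginary half-axis add positive probability. This proves (1).

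Monotonicity in $\kappa$ is clear. After division by $\rho$, the motion starts at 1 and the segment becomes $[0,1/\rho]$. The larger of the two arguments is the maximum of $\arg(\mathsf B-u)$ over this segment. So the event of Definition 2 shrinks as $\rho$ grows. Continuity in $\rho$ follows from harmonicity for $\rho>1$, and from (2) at $\rho=1$.

Finally, let $\bar A$ be the supremum of $A^*$ along a Brownian path from $w_\rho$ until it leaves $D_\infty$. Then $0<\bar A<\infty$ almost surely, and
$$
1-h_\theta(w_\rho)=\mathsf P(\text{exit through }\mathcal L,\ \bar A<\theta).
$$
On this exit event $\bar A$ has no atoms, because by the strong Markov property $A^*$ exceeds a given positive level immediately after reaching it. Continuity in $\kappa$ follows, including at $\pi/2$ and $\infty$. ∎

For a real signed measure $\nu$ on $(0,\infty)$ write
$$
F(u,p)=\int y^pe^{-uy}\,\nu(dy),\qquad L(u)=F(u,0).
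$$
In the application, $y$ is a multiple of the relative risk. The lifetimes supply the variable $u$, and the surrogates supply imaginary values of $p$.

**Theorem 3.** *Fix $M>0$, $\kappa\in[0,\infty]$, $\rho>1$ and $\eta>0$. Put $\Omega(s)=e^{\kappa|s|}$ if $\kappa<\infty$, and $\Omega(s)=e^{Ms^2}$ if $\kappa=\infty$. Suppose that $\int(1+y)\,|\nu|(dy)\le M$, that $0<\varepsilon\le1$, and that*
$$
|F(u,is)|\le\varepsilon\,\Omega(s),\qquad u\in[0,1],\ s\in\mathbb R .
$$
*Then $|L(\rho)|\lesssim\varepsilon^{\gamma(\rho,\kappa)-\eta}$, uniformly in $\nu$ and $\varepsilon$. If $\kappa<\pi/2$, then $|L(\rho)|\lesssim\varepsilon$.*

*Proof.* For $\kappa<\pi/2$, integrate the Mellin inversion formula
$$
e^{-\rho y}-e^{-y}=\frac1{2\pi}\int_{\mathbb R}\Gamma(-is)(\rho^{is}-1)\,y^{is}\,ds
$$
against $\nu$. By Stirling's formula the kernel is $O(e^{-\pi|s|/2})$, and the claim follows.

Now let $\kappa\ge\pi/2$ and $\eta<1/2$. Fix a finite positive $\theta\notin\pi\mathbb Z$, with $\theta>\kappa-\pi/2$ if $\kappa<\infty$. Let $c\in\{0,1\}$ correspond to $\theta$ as above. We construct a bounded analytic function on $D_\theta$ that determines $L(\rho)$ and is small on most of the boundary.

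*Step 1. Fractional integrals.* The function $F(u,\cdot)$ is analytic in $0<\operatorname{Re}p<1$. It is continuous and bounded by $M$ on the closed strip. Apply the three-lines theorem to $F(u,p)(\cos p)^{-\kappa}$, or to $F(u,p)e^{Mp^2}$ when $\kappa=\infty$. This gives
$$
|F(u,a+is)|\lesssim\varepsilon^{1-a}\Omega(s),\qquad u,a\in[0,1].
$$

The function $L$ is analytic in the right half-plane. It is bounded by $M$ and is $M$-Lipschitz there. Put $\tilde L=L-L(1)$ and, for $0<\operatorname{Re}p<1$,
$$
J(u,p)=\int_1^\infty\tilde L(x)(x-u)^{-1-p}\,dx,\qquad u\in[0,1].
$$
The identity $\int_0^\infty(e^{-xy}-1)x^{-1-p}dx=\Gamma(-p)y^p$ yields
$$
\Gamma(-p)F(u,p)=J(u,p)+\frac{L(1)-L(u)}{p\,(1-u)^{p}}+\int_u^1\frac{L(x)-L(u)}{(x-u)^{1+p}}\,dx ,
$$
where the last two terms are absent for $u=1$. On $[0,1]$ we have $|L(x)-L(u)|\le\min\{2\varepsilon,M|x-u|\}$. So these two terms are $O(\varepsilon^{1-a})$ when $\operatorname{Re}p=a$. By Stirling's formula, for each fixed $a\in(0,1)$,
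$$
|J(u,a+is)|\lesssim\varepsilon^{1-a}\big(1+\Omega(s)e^{-\pi|s|/2}\big),\qquad u\in[0,1],\ s\in\mathbb R.\tag{3}
$$

*Step 2. The function on $D_\theta$.* Fix an integer $k>\theta$ and numbers $0<a_0<a_1<\dots<a_{2k+1}<\eta$. The Vandermonde system
$$
\sum_{j=1}^{2k+1}d_je^{2\pi ila_j}=I_{\{l=0\}},\qquad l=-k,\dots,k,\tag{4}
$$
has a unique solution. It is real, because its conjugate solves the same system. Put
$$
\mathcal K_j(\zeta)=\frac1{2\pi i}\int_1^\infty\frac{\tilde L(x)(x-c)^{-a_j}}{x-\zeta}\,dx .
$$
For $w\in D_\theta\cup\mathcal U$ with $\operatorname{Im}w\notin2\pi\mathbb Z$, and $\zeta=\zeta(w)$, define
$$
\Psi(w)=\sum_{j=1}^{2k+1}d_j\,|\zeta-c|^{a_j}e^{ia_jA_c(w)}\,\mathcal K_j(\zeta)+\tilde L(\zeta)\,I_{\{\operatorname{Im}w<0\}} .
$$
The last term makes sense because $\operatorname{Re}\zeta>0$ in $D_\theta\cap\{\operatorname{Im}w<0\}$.

By the Sokhotski–Plemelj formulas, the sum jumps by $\tilde L(\zeta)\sum_jd_je^{2\pi ila_j}$ as $w$ crosses the line $\operatorname{Im}w=2\pi l$ upwards. By (4), this jump vanishes for $l\ne0$. For $l=0$ it is cancelled by the last term. Hence $\Psi$ extends analytically to $D_\theta$. Since $\tilde L$ is real on $(1,\infty)$ and the $d_j$ are real, the same formulas give
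$$
\tilde L(\rho)=2\operatorname{Re}\Psi(w_\rho).\tag{5}
$$

To bound $\mathcal K_j(\zeta)$, turn the path of integration to the ray $x=1+re^{-i\pi/4}$ if $\operatorname{Im}\zeta\ge0$, and to its conjugate otherwise. On that ray, $|x-\zeta|\gtrsim r+|\zeta-1|$, $|x-c|\ge r$ and $|\tilde L(x)|\lesssim\min\{1,r\}$. Therefore
$$
|\mathcal K_j(\zeta)|\lesssim\int_0^\infty\frac{\min\{1,r\}\,r^{-a_j}}{r+|\zeta-1|}\,dr\lesssim(1+|\zeta-1|)^{-a_j}.
$$
Thus $|\Psi|\lesssim1$ on $D_\theta$. By dominated convergence, $\mathcal K_j(\zeta)\to\mathcal K_j(u)$ as $\zeta\to u\in[0,1]$, including $u=1$.

*Step 3. The imaginary axis.* For $x>1$ and $u\in[0,1]$, the Feynman parameter identity reads
$$
\frac1{(x-c)^{a}(x-u)}=a\int_0^1\frac{q^{a-1}\,dq}{\big(x-qc-(1-q)u\big)^{1+a}} .
$$
Hence $2\pi i\,\mathcal K_j(u)$ is an average of values $J(u',a_j)$ with $u'\in[0,1]$. By (3), $|\mathcal K_j(u)|\lesssim\varepsilon^{1-\eta}$. Also $|\tilde L(u)|\le2\varepsilon$. So $\limsup|\Psi|\lesssim\varepsilon^{1-\eta}$ on $\partial D_\theta\cap i\mathbb R$.

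*Step 4. The upper curve, for $\kappa<\infty$.* On $\mathcal U$ write $\zeta-c=e^{r+i\theta}$, and substitute $x=c+e^q$. Then
$$
\Psi(w)=\int_{\mathbb R}\psi(q)\,Q(r-q+i\theta)\,dq,
$$
where
$$
\psi(q)=\tilde L(c+e^q)I_{\{c+e^q\ge1\}},\qquad Q(p)=\frac1{2\pi i}\,\frac{\sum_jd_je^{a_jp}}{1-e^p}.
$$
So $e^{-a_0r}\Psi$ is the convolution of $e^{-a_0q}\psi(q)$ and $e^{-a_0q}Q(q+i\theta)$.

The first function lies in $L_1\cap L_2$ and has Fourier transform $J(c,a_0+is)$. By (4), $Q$ has no poles in $0<\operatorname{Im}p<2\theta$. Thus the second function is analytic in $|\operatorname{Im}q|<\theta$. It decays exponentially as $\operatorname{Re}q\to\pm\infty$, since $a_0<a_j<1$. Its Fourier transform is therefore $O(e^{-\theta'|s|})$ for every $\theta'<\theta$.

Choose $\theta'>\kappa-\pi/2$. Fourier inversion and (3) give
$$
|\Psi(w)|\lesssim\varepsilon^{1-\eta}|\zeta-c|^{a_0}\le\varepsilon^{1-\eta}e^{\operatorname{Re}w},\qquad w\in\mathcal U .
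$$

*Step 5. Conclusion.* Apply the two-constants theorem to $e^{-w}\Psi(w)$ and use (5). We get $|L(\rho)|\lesssim\varepsilon^{(1-\eta)h}$.

If $\kappa<\infty$, then $h=h_\theta(w_\rho)$, which tends to $\gamma(\rho,\kappa)$ as $\theta\downarrow\kappa-\pi/2$. If $\kappa=\infty$, then $h$ is the harmonic measure of $\partial D_\theta\cap i\mathbb R$. It tends to $\gamma(\rho,\infty)$ as $\theta\to\infty$, because $\bar A<\infty$ almost surely. Since $\eta$ is arbitrary, the theorem follows. ∎

## 4 Confidence intervals for the adjusted survival probability

In this section (i)–(v) hold, $\xi_0\in\Xi_0$, $\xi\in\Xi$, and $d(P_\xi,P_{\xi_0})\le\varepsilon$. All bounds are uniform in $\xi_0$, $\xi$ and $\varepsilon$. Write $G(s)=\mathsf P(C\ge s)$ under $\xi$, and $G_0(s)$ for the same probability under $\xi_0$.

The Gaussian weight in the next proof is the device of [8].

**Lemma 3.** *Let $t_1>0$ and $G_0(t_1)>0$. For sufficiently small $\varepsilon$,*
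$$
\|\beta-\beta_0\|+\sup_{s\le t_1}|\Lambda(s)-\Lambda_0(s)|+\sup_{s\le t_1}|G(s)-G_0(s)|\lesssim\varepsilon .
$$

*Proof.* Let $q(x)=\exp(-\|x\|^2/(2\sigma^2))$ with $\sigma^2>2K_U$, and let $\mathcal B$ be a closed ball containing $\Theta_\beta$. Write $X^0=1$ and $X^1=X$. For $k=0,1$ and $b\in\mathcal B$, define in each of the two models
$$
E_k(s,b)=\mathsf E\big[X^kq(X)e^{b^\top X}I_{\{Y\ge s\}}\big],\qquad H_k(s)=\mathsf E\big[X^kq(X)I_{\{Y\le s,\ \Delta=1\}}\big].
$$
These functions are uniformly bounded and have uniformly bounded variation in $s$. In each model, with its own $\beta$ and $\Lambda$,
$$
dH_k(s)=E_k(s,\beta)\,d\Lambda(s).\tag{6}
$$

For an event $B$ determined by $(T,X,C)$, we have $\mathsf E[e^{i\omega^\top W}I_B]=\varphi_U(\omega)\,\mathsf E[e^{i\omega^\top X}I_B]$. The Fourier transforms of the weights in $E_k$ and $H_k$ are $O((1+\|\omega\|)e^{-\sigma^2\|\omega\|^2/2})$. By (iii) and Fourier inversion, $E_k$ and $H_k$ differ between the two models by $O(\varepsilon)$, uniformly in $s$ and $b$.

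Under $\xi_0$, condition (ii) bounds $E_0$ away from zero on $[0,t_1]\times\mathcal B$. The same then holds under $\xi$ for small $\varepsilon$. Consider
$$
V(b)=H_1(t_1)-\int_0^{t_1}\frac{E_1(s,b)}{E_0(s,b)}\,dH_0(s).
$$
Integration by parts shows that $V$ differs between the models by $O(\varepsilon)$. By (6), it vanishes at the regression parameter of its own model.

Under $\xi_0$, the matrix $-\nabla V(b)$ is the integral, against $dH_0$, of the covariance matrix of $X$ under the weight $q(x)e^{b^\top x}G_T(s|x)$. This weight is bounded above, and it is bounded below on every ball. Let $X'$ be an independent copy of $X$. By (ii), there is $R_0=R_0(K)$ such that
$$
\mathsf E\big[(X-X')(X-X')^\top I_{\{\|X\|,\|X'\|\le R_0\}}\big]\ge K^{-1}I_m .
$$
Hence $-\nabla V\gtrsim I_m$ on $\mathcal B$. Under $\xi_0$ we have $V(\beta_0)=0$ and $V(\beta)=O(\varepsilon)$, so $\|\beta-\beta_0\|\lesssim\varepsilon$.

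The other two bounds follow, again by integration by parts, from
$$
\Lambda(s)=\int_0^s\frac{dH_0(r)}{E_0(r,\beta)},\qquad G(s)=\mathsf P(Y\ge s)\exp\int_0^s\frac{d\,\mathsf P(Y\le r,\ \Delta=1)}{\mathsf P(Y\ge r)} .\qquad∎
$$

**Lemma 4.** *For every $\eta\in(0,\gamma)$, we have $|S_\delta(t;\xi)-S_\delta(t;\xi_0)|\lesssim\varepsilon^{\gamma-\eta}$. If $\rho<1$ or $\kappa<\pi/2$, the difference is $O(\varepsilon)$.*

*Proof.* Since $0\le S_\delta\le1$, we may assume that $\varepsilon$ is small. In each model put
$$
R_z(u,s)=\mathsf E\big[I_{\{Z=z\}}e^{is\beta^\top X}\exp(-ue^{\beta^\top X})\big],
$$
and let $\bar R_z$ be the difference between the two models. On $u\ge u_0/2>0$, the function $R_z$ is Lipschitz in $u$ with constant $2/u_0$.

Put $u(z)=\Lambda_0(t)e^{\beta_0^\top\delta(z)}$. Choose $t_1\ge t$ with $G_0(t_1)>0$, and put $u_1=\Lambda_0(t_1)$. Choose a positive $u_0$ smaller than $u_1$ and than every $u(z)$. By Lemma 3,
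$$
S_\delta(t;\xi)-S_\delta(t;\xi_0)=\sum_z\bar R_z(u(z),0)+O(\varepsilon).\tag{7}
$$

For $r\le t_1$, in each model,
$$
\mathsf E\big[e^{is\beta_0^\top W}I_{\{Z=z,\,Y\ge r\}}\big]=\varphi_U(s\beta_0)\,G(r)\,\mathsf E\big[I_{\{Z=z\}}e^{is\beta_0^\top X}\exp(-\Lambda(r)e^{\beta^\top X})\big].
$$
In the last expectation, replacing $e^{is\beta_0^\top X}$ by $e^{is\beta^\top X}$ costs $O(|s|\varepsilon)$. Replacing $\Lambda(r)$ by $\Lambda_0(r)$ costs $O(\varepsilon)$ when $\Lambda_0(r)\ge u_0$. With the bound on $G-G_0$, this gives
$$
|\bar R_z(u,s)|\lesssim\frac{\varepsilon(1+|s|)}{|\varphi_U(s\beta_0)|},\qquad u_0\le u\le u_1 .\tag{8}
$$
So the terms of (7) with $u(z)\le u_1$ are $O(\varepsilon)$. If $\rho<1$, all terms are of this kind once $t_1$ is close enough to $\tau$.

Suppose $u(z)>u_1$. In each model, take the image of the measure $I_{\{Z=z\}}\exp(-u_0e^{\beta^\top x})P_X(dx)$ under the map $y=(u_1-u_0)e^{\beta^\top x}$. Let $\nu$ be the difference of the two images. Then $\int(1+y)\,d|\nu|\lesssim1$ and
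$$
F(u,is)=(u_1-u_0)^{is}\,\bar R_z\big(u_0+u(u_1-u_0),s\big).
$$
By (8), (iii) and (v), Theorem 3 applies with any finite $\kappa'>\kappa$, or with $\kappa'=\infty$ when $\kappa=\infty$. Hence
$$
|\bar R_z(u(z),0)|\lesssim\varepsilon^{\gamma(\rho',\kappa')-\eta/2},\qquad\rho'=\frac{u(z)-u_0}{u_1-u_0}.
$$
If $\kappa<\pi/2$, we take $\kappa'<\pi/2$ and obtain $O(\varepsilon)$.

As $u_0\downarrow0$ and $t_1\to\tau$, the number $\rho'$ tends to $u(z)/\Lambda_0(\tau)\le\rho$. By Lemma 2 we can choose $\kappa'$, and then $u_0$ and $t_1$, so that $\gamma(\rho',\kappa')\ge\gamma-\eta/2$ for every $z$. ∎

*Proof of Theorem 1(a) and (b).* Let $d_n$ be the distance from $\hat P_n$ to the true law. By Lemma 1 and Markov's inequality, $d_n\le K_0/(\alpha\sqrt n)$ with probability at least $1-\alpha$. On that event all the intervals cover, which proves (a).

The law $P_{\hat\xi_n}$ is within $2d_n+1/n$ of the true law. Every law used in the definition of $I_n$ is within $d_n+K_0/(\alpha\sqrt n)$ of it. Lemma 4, Jensen's inequality and Lemma 1 now give (b). ∎

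## 5 Lower bounds

We construct a perturbation of the covariate law that is almost invisible in the data but changes $S_\delta(t)$.

**Lemma 5.** *Let $\rho>1$, $\pi/2<\kappa_1<\infty$ and $\eta>0$. There is $r\in(0,1)$ with the following property. For all large $N$ there is a real signed measure $\mu_N$ on $[1,N^2]$, whose density and total variation are bounded uniformly in $N$, such that*
$$
\Big|\int y^{is}e^{-uy}\,d\mu_N\Big|\lesssim e^{-(1-\eta)N}e^{\kappa_1|s|},\qquad u\in[0,r],\ s\in\mathbb R,\tag{9}
$$
$$
\Big|\int e^{-r\rho y}\,d\mu_N\Big|\ge e^{-(\gamma(\rho,\kappa_1)+\eta)N}.\tag{10}
$$

*Proof.* By Lemma 2, choose $\theta\in(0,\kappa_1-\pi/2)\setminus\pi\mathbb Z$ so that $h=h_\theta$ satisfies $h(w_\rho)<\gamma(\rho,\kappa_1)+\eta$. For small $\varepsilon\in(0,\eta)$ put
$$
r=1-2\varepsilon,\qquad\rho'=2\varepsilon+r\rho,\qquad w'=w_{\rho'} .
$$
Fix $\varepsilon<1/4$ so small that
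$$
h(w')+\varepsilon w'<\min\{\gamma(\rho,\kappa_1)+\eta,\ 1-\varepsilon\}.\tag{11}
$$
Let $g$ be analytic in $D_\theta$ with $\operatorname{Re}g=h$. By reflection, $g$ extends across the analytic arc $\mathcal U$. Put
$$
f(w)=\exp\big(-N(g(w)+\varepsilon w)\big),\qquad N\ge2/\varepsilon .
$$
Then $|f|\le e^{-Nh}e^{-2\operatorname{Re}w}$. This decay justifies the integrations and contour shifts below.

*Two contours.* Let $\mathcal G_0\subset D_\theta$ be the lift of the ray $\{\varepsilon-iq:q\ge q_0\}$ to the strip $-\pi<\operatorname{Im}w<0$. Let $w_0$ be its initial point. Let $\mathcal G_1$ run vertically from $w_0$ up to $\mathcal U$, and then along $\mathcal U$ to infinity.

As $q_0\downarrow0$, the vertical part of $\mathcal G_1$ approaches a compact part of $\partial D_\theta$ at positive distance from $\mathcal L$. So we can fix $q_0>0$ such that $h\ge1-\varepsilon$ on $\mathcal G_1$ and $\operatorname{Re}w_0<\min\{w',1/\varepsilon\}$. Then
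$$
\int_{\mathcal G_1}|f|\,|d\zeta|\lesssim e^{-(1-\varepsilon)N}.
$$

Define
$$
k_N(y)=\frac1{2\pi i}\int_{\mathcal G_0}e^{(\zeta-2\varepsilon)y}f\,d\zeta .
$$
Then $|k_N(y)|\lesssim e^{-\varepsilon y}$, and for $u\ge0$,
$$
\int_0^\infty y^{is}e^{-uy}k_N(y)\,dy=\frac{\Gamma(1+is)}{2\pi i}\int_{\mathcal G_0}(u+2\varepsilon-\zeta)^{-1-is}f\,d\zeta .\tag{12}
$$

*The range $u\le r$.* Here $u'=u+2\varepsilon\in[0,1]$. The function $\log(u'-\zeta)$ continues analytically to $\mathbb H$, with imaginary part $\pi+A_{u'}(w)$. On $\mathcal G_1$ this imaginary part lies in $(0,\pi+\theta]$, and $|u'-\zeta|$ is bounded below. Moving the contour to $\mathcal G_1$ bounds (12) by a constant times
$$
e^{-(1-\varepsilon)N}\,|\Gamma(1+is)|\,e^{(\pi+\theta)|s|}\lesssim e^{-(1-\varepsilon)N}e^{\kappa_1|s|}.
$$

*The point $u=r\rho$, $s=0$.* The same shift now crosses the poles $w'+2\pi il$ with $0\le2\pi l<\theta$. Thus (12) equals
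$$
-\sum_lf(w'+2\pi il)+O(e^{-(1-\varepsilon)N}).
$$
For $l\ge1$, the function $h(w+2\pi il)-h(w)$ is bounded and harmonic in $D_{\theta-2\pi l}$. It is positive on $\mathcal L$. On the rest of the boundary it is nonnegative, because its first term equals 1 there. Hence $h(w'+2\pi il)>h(w')$. By (11), the term with $l=0$ dominates, and the modulus of (12) is
$$
(1+o(1))\,e^{-N(h(w')+\varepsilon w')}.
$$

*Truncation.* Clearly $\int_{N^2}^\infty|k_N|\,dy\lesssim e^{-\varepsilon N^2}$. For $0<y\le1$, replace the part of $\mathcal G_0$ with $\operatorname{Re}w\le1/\varepsilon$ by the corresponding part of $\mathcal G_1$, followed by a vertical segment on $\operatorname{Re}w=1/\varepsilon$. On the new path $\operatorname{Re}\zeta\le e^{1/\varepsilon}$. For $\operatorname{Re}w\ge1/\varepsilon$ we have
$$
|f|\le e^{-N}e^{-2(\operatorname{Re}w-1/\varepsilon)}.
$$
Hence $|k_N(y)|\lesssim e^{-(1-\varepsilon)N}$ on $(0,1]$. So restricting $k_N$ to $[1,N^2]$ changes (12) by $O(e^{-(1-\varepsilon)N})$.

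Multiply the restricted function by a constant of modulus one so that its integral against $e^{-r\rho y}$ is real. Take the real part as the density of $\mu_N$. The bound (9) is preserved because it is symmetric in $s$, and (10) follows from (11). ∎

Until the end of the proof of Lemma 6, let $\rho>1$ and $\pi/2<\kappa_1<\kappa$. Take $r$ and $\mu_N$ from Lemma 5 and $v$ from (vi). Absolute continuity forces the first $m_0$ coordinates of $v$ to vanish.

Let $z_*$ attain the maximum in the definition of $\rho$. Choose $x_0\in\{z_*\}\times\mathbb R^{m-m_0}$ with $\Lambda_0(\tau)e^{\beta_0^\top x_0}=r$, and put $x(y)=x_0+v\log y$. Then
$$
G_T\big(t\,|\,x(y)+\delta(z_*)\big)=e^{-r\rho y}.\tag{13}
$$
Let $Q_y$ be the law of $(Y,\Delta,W)$ given $X=x(y)$.

**Lemma 6.** *Under (vi),*
$$
\Big\|\int\frac{dQ_y}{dQ_1}\,\mu_N(dy)\Big\|_{L_2(Q_1)}\lesssim e^{-(1-2\eta)N}.
$$

*Proof.* We have
$$
\frac{dQ_y}{dQ_1}=\ell_{\log y}(W-x_0)\,y^\Delta e^{-u(y-1)},\qquad u=\frac{r\Lambda_0(Y)}{\Lambda_0(\tau)}\in[0,r].
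$$
Under $Q_1$, the vector $W-x_0$ has law $P_U$ and is independent of $(Y,\Delta)$. So it suffices to bound $\int\psi(\log y)e^{-uy}d\mu_N$ in $L_2(P_U)$, uniformly in $u\in[0,r]$, for $\psi(x)=e^{jx}\ell_x$ with $j=0,1$.

Fix $\kappa_2\in(\kappa_1,\kappa)$ and $K_2>0$ such that $\|\psi(x)\|\lesssim e^{K_2|x|^2}$ on $|\operatorname{Im}x|\le\kappa_2$. With $J_N=\lceil\eta N\rceil$, put
$$
\mathcal E(x)=e^{-4K_2x^2}\sum_{k<J_N}\frac{(4K_2x^2)^k}{k!}.
$$
For $0\le x\le2\log N$ and large $N$,
$$
0\le1-\mathcal E(x)\le\frac{(4K_2x^2)^{J_N}}{J_N!}\le e^{-2N}.
$$
So replacing $\psi$ by $\mathcal E\psi$ changes the integral by $O(e^{-N})$.

Since $\sum_{k<J}|p|^k/k!\le2^Je^{|p|/2}$, we have $\|\mathcal E(x)\psi(x)\|\lesssim2^{J_N}e^{-K_2|x|^2}$ on the strip. Shifting the line of integration in the Fourier transform gives
$$
\mathcal E(x)\psi(x)=\int_{\mathbb R}\Phi(s)e^{isx}\,ds,\qquad\|\Phi(s)\|\lesssim2^{J_N}e^{-\kappa_2|s|}.
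$$
By (9), the integral with $\mathcal E\psi$ is $O(2^{J_N}e^{-(1-\eta)N})$. This proves the lemma. ∎

*Proof of Theorem 1(c).* We use the two-point method. Suppose two parameters in $\Xi_0$ have targets at distance $\mathsf s$, and their $n$-sample laws are at total variation distance $\mathsf v$. Then the maximal risk of any estimator is at least $\mathsf s(1-\mathsf v)/2$. An interval of level $1-\alpha$ contains both targets with probability at least $1-2\alpha-\mathsf v$ under either law. Moreover, $\mathsf v^2\le(1+\chi^2)^n-1$, where $\chi^2$ is the chi-square divergence for one observation.

Fix any law $P_X^0$ that satisfies (ii) strictly.

*The bound $n^{-1/2}$.* By (iv), there are points $x_1,x_2$ at which the function averaged in $S_\delta(t)$ takes different values. For a small fixed $p>0$ and $\varepsilon=\varepsilon_0/\sqrt n$, the two laws
$$
(1-p)P_X^0+\tfrac p2(1\pm\varepsilon)\mathsf D_{x_1}+\tfrac p2(1\mp\varepsilon)\mathsf D_{x_2}
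$$
belong to $\mathcal X$. They give $\chi^2\lesssim\varepsilon^2$ and $\mathsf s\gtrsim\varepsilon$. Taking $\varepsilon_0$ small proves the bound $n^{-1/2}$. This settles all cases with $\gamma=1$.

*The case $\rho>1$, $\kappa>\pi/2$.* Choose $\kappa_1\in(\pi/2,\kappa)$ and $\eta>0$ with $\gamma(\rho,\kappa_1)+2\eta<1$. Put
$$
\mu'=\mu_N-\mu_N([1,N^2])\,\mathsf D_1 .
$$
By (9) with $u=s=0$, the correction has size $O(e^{-(1-\eta)N})$. Thus $\mu'$ has total mass zero, satisfies Lemma 6, and satisfies (10) up to a factor $1/2$. Define probability measures
$$
\mu^\pm=\frac{\mathsf D_1+|\mu'|\pm\mu'}{1+\|\mu'\|},\qquad P_X^\pm=(1-p_N)P_X^0+p_N\,\mu^\pm\circ x(\cdot)^{-1},\qquad p_N=e^{-\sqrt N}.
$$
The added component is supported in a ball of radius $O(\log N)$. Hence $P_X^\pm\in\mathcal X$ for large $N$.

Both observation laws dominate a constant times $p_NQ_1$. Their difference is $2p_N(1+\|\mu'\|)^{-1}\int Q_y\,\mu'(dy)$. By Lemma 6, (10) and (13),
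$$
\chi^2\lesssim p_Ne^{-2(1-2\eta)N},\qquad\mathsf s\gtrsim p_Ne^{-(\gamma(\rho,\kappa_1)+\eta)N}.
$$
Take $N=\lceil\log n/(2-4\eta)\rceil$. Then $n\chi^2\to0$ and
$$
\mathsf s\ge n^{-\frac{\gamma(\rho,\kappa_1)+\eta}{2-4\eta}-o(1)}.
$$
Let $\eta\downarrow0$ and $\kappa_1\uparrow\kappa$, and apply Lemma 2. ∎

**Remark 1.** The slow rate is not caused by heavy tails of $X$. The laws $P_X^\pm$ converge to the arbitrary law $P_X^0$, and $p_Ne^{A\log^2N}\to0$ for every $A$. So the lower bound persists if one adds exponential or sub-Gaussian moment bounds that $P_X^0$ satisfies strictly.

**Remark 2.** Let $m=1$ and $\rho>1$, and let $U$ and $P_X^0$ be normal, with (ii) strict. Then the bound on the expected length holds at $P_X^0$ itself.

To see this, remove the mass of $\mu_N$ with the uniform law on $[1,2]$ in place of $\mathsf D_1$. Compare $P_X^0$ with $P_X^0+p_N\,\mu'\circ x(\cdot)^{-1}$. The latter is a probability law for large $N$: the density of $\mu'$ is bounded, while the density of $y$ under $P_X^0$ exceeds $e^{-\mathrm{const}\cdot\log^2N}$ on $[1,N^2]$. The inequality $\ell_x+\ell_{-x}\ge2e^{-x^2/(2\sigma^2)}$ shows that the observation law under $P_X^0$ dominates a constant times $Q_1$. The bounds on $\chi^2$ and $\mathsf s$ therefore still hold.

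## 6 Conclusion

Under conditions (i)–(vi), the minimax exponent for adjusted survival probabilities is $\gamma(\rho,\kappa)/2$, both for estimation and for the length of confidence intervals. The result covers normal errors and heavy-tailed Student and Cauchy errors. One estimator and one confidence band attain this exponent without knowledge of $\beta$, $\lambda$ or the censoring law. When $\rho>1$ and $\kappa>\pi/2$, no method reaches the rate $n^{-1/2}$, even if these three quantities are given.

Several questions remain open. We have not determined the factor $n^{o(1)}$, which may matter at practical sample sizes, especially when the error variance is small. The lower bound uses covariate values of order $\log\log n$, so it does not apply when $X$ is known to lie in a fixed bounded set. Condition (iii) excludes errors whose characteristic function has zeros, such as uniform errors. Finally, the band is conservative, and we have not studied its computation.

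## References

[1] Augustin, T.: An exact corrected log-likelihood function for Cox's proportional hazards model under measurement error and some extensions. Scand. J. Statist. **31**, 43–50 (2004)

[2] Brown, H.J., Grabovsky, Y.: On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178 (2024)

[3] Butucea, C., Comte, F.: Adaptive estimation of linear functionals in the convolution model and applications. Bernoulli **15**, 69–98 (2009)

[4] Chernova, O., Kukush, A.: Confidence regions in Cox proportional hazards model with measurement errors and unbounded parameter set. Mod. Stoch. Theory Appl. **5**, 37–52 (2018)

[5] Cox, D.R.: Regression models and life-tables (with discussion). J. Roy. Statist. Soc. Ser. B **34**, 187–220 (1972)

[6] Kong, F.H., Gu, M.: Consistent estimation in Cox proportional hazards model with covariate measurement errors. Statist. Sinica **9**, 953–969 (1999)

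[7] Makuch, R.W.: Adjusted survival curve estimation using covariates. J. Chronic Dis. **35**, 437–443 (1982)

[8] Martin-Magniette, M.-L., Taupin, M.-L.: Estimation of the hazard function in a semiparametric model with covariate measurement error. ESAIM Probab. Stat. **13**, 87–114 (2009). arXiv:math/0606192

[9] Mörters, P., Peres, Y.: Brownian Motion. Cambridge University Press (2010)

[10] Polyanskiy, Y., Wu, Y.: Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616 (2019)

[11] Ransford, T.: Potential Theory in the Complex Plane. Cambridge University Press (1995)

[12] Stefanski, L.A.: Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. Comm. Statist. Theory Methods **18**, 4335–4358 (1989)

[13] van der Vaart, A.W.: Asymptotic Statistics. Cambridge University Press (1998)

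[14] Donoho, D.L., Liu, R.C.: Geometrizing rates of convergence, II. Ann. Statist. **19**, 633–667 (1991)
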